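# ON THE HALL–LI ALMOST LINEARITY THEOREM: A SHORT PROOF AND A NECESSARY CORRECTION

Claude

*Autonomous unpublished manuscript*

Let $\mathbf x$ be a $p$-dimensional random vector with a density, mean zero and identity covariance. Theorem 3.2 of Hall and Li (1993) asserts that, under conditions on $\|\mathbf x\|$ and on the angle $\theta$ between two independent copies of $\mathbf x$, the regression of $\mathbf x$ on $\beta'\mathbf x$ is nearly linear for most directions $\beta$ when $p$ is large. We give a short proof of its pointwise and integrated conclusions. The assumptions are that, for each $0<c<1$, $P\{|\,\|\mathbf x\|^2/p-1|>c\}=o(p^{-1/2})$ and $E[1(|\cos\theta|>c)/\sin\theta]=o(p^{-1})$. The tools are the density of two coordinates of a uniform point on the sphere, the mean value theorem and Bessel's inequality.

Our assumption on the norm is weaker than the original ones. Our assumption on the angle is the original one with "some $c$" changed to "each $c$". This change cannot be avoided. A normal mixture shows that the theorem is false as printed, and under the printed hypotheses its conclusions hold if and only if our angle condition does.

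*AMS subject classifications.* Primary 60F99; secondary 62H99.
*Key words and phrases.* Random projections, conditional mean, linearity condition, thin shell, sliced inverse regression.

## 1. Introduction and summary of main results

Several methods of regression and dimension reduction require the conditional mean of the regressor, given one of its projections, to be linear. Hall and Li (1993), referred to below as HL, found that in high dimensions this can hold approximately for most projections of a regressor that is far from spherical. The purpose of this paper is to prove their result by a short argument, and to settle which condition it needs.

For each $p$, let $\mathbf x$ be a random vector in $R^p$ with density $f$ and with

$$E\mathbf x=0,\qquad \operatorname{cov}\mathbf x=I. \tag{1.1}$$

Let $\mathbf x_1,\mathbf x_2$ be independent copies of $\mathbf x$, and let $\theta\in[0,\pi]$ be the angle between them. Take $\beta$ uniform on the unit sphere and independent of these vectors. Write $f_\beta$ for the density of $\beta'\mathbf x$ given $\beta$, and measure nonlinearity by

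$$D_\beta(t)=\|E(\mathbf x\mid\beta,\beta'\mathbf x=t)-t\beta\|=\big(\|E(\mathbf x\mid\beta,\beta'\mathbf x=t)\|^2-t^2\big)^{1/2}.$$

Suppose that, as $p\to\infty$,

$$P\Big\{\Big|\frac{\|\mathbf x\|^2}{p}-1\Big|>c\Big\}=o(p^{-1/2})\quad\text{for each }0<c<1, \tag{1.2}$$

$$E\,\frac{1(|\cos\theta|>c)}{\sin\theta}=o(p^{-1})\quad\text{for each }0<c<1. \tag{1.3}$$

Under (1.1)–(1.3) we show (Theorem 3.1 in subsection 3.2) that, in probability,

$$D_\beta(t)\to0\quad\text{for each real }t, \tag{1.4}$$

$$\int_{-M}^{M}D_\beta(t)f_\beta(t)\,dt\to0\quad\text{for each }M>0. \tag{1.5}$$

These are the two conclusions of HL's Theorem 3.2. Besides (1.1), that theorem assumes their conditions (3.21), (3.28) and (3.29), namely

$$P\Big\{\Big|\frac{\|\mathbf x\|^2}{p}-1\Big|\ge c\Big\}=o(p^{-1})\quad\text{for each }0<c<1, \tag{1.6}$$

$$E\,\frac{p}{\|\mathbf x\|^2}\,1\Big(\frac{\|\mathbf x\|^2}{p}\le1-c\Big)=o(p^{-1})\quad\text{for some }c>0, \tag{1.7}$$

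$$E\,\frac{1(\sin\theta\le c)}{\sin\theta}=o(p^{-1})\quad\text{for some }c>0. \tag{1.8}$$

Condition (1.2) is weaker than (1.6), and we do not need (1.7). Condition (1.3) is (1.8) required for every $c<1$. Equivalently, it is (1.8) together with

$$P\{|\cos\theta|>c\}=o(p^{-1})\quad\text{for each }0<c<1. \tag{1.9}$$

The proof of HL's Lemma C.3 uses (1.9), in the claim that $pP\{BAD\}\to0$. Their hypotheses, however, give only the order $O(p^{-1})$. In fact *the theorem as printed is false*: Example 4.1 satisfies (1.1) and (1.6)–(1.8), and violates (1.4) at every $t\ne0$. Moreover, under (1.1) and (1.6), conclusion (1.5) implies (1.9) (Theorem 4.1). Hence our theorem covers every sequence of distributions that satisfies both the hypotheses and the conclusions of the printed statement. Section 5 treats projections of any fixed dimension $k$, under corresponding conditions.

The closest later results are those of Leeb (2013) and Steinberger and Leeb (2018). They develop HL's method further and also treat conditional variances, which we do not. Their moment assumptions imply (1.9), so the correction does not affect them.

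From HL we keep the idea of expressing an averaged square through two independent copies of $\mathbf x$; Leeb traces it to Hoeffding (1952). The kernel that results is HL's, up to normalization. They obtain it by a change to normal measure and the construction of a "rotational twin". We read it off from a classical density, by exchanging the order of expectations as Reeves (2017) does for normal projection matrices.

The main saving is in the analysis of this kernel. The part of the distribution outside a thin shell is removed first, using a first moment only. Inside the shell we expand in the inner product alone. The dependence on the two norms then stays in product form, and Bessel's inequality disposes of it in one line. [The same inequality is applied to characteristic functions by Bobkov, Chistyakov and Götze (2020).] No expansion in the norms, no asymptotics for moments of $\cos\theta$ and no separate uniform integrability argument are needed. The whole proof is in Sections 2 and 3, and it uses no result of HL.

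**1.1. Consequences for data analysis.** HL's theorem is a common justification for the linearity condition in sliced inverse regression [Li (1991)]. The correction shows where this justification stops. Example 4.1 consists of $2p$ well separated clusters. Most of its projections are nearly normal, by the theorem of Diaconis and Freedman (1984), yet the regression of $\mathbf x$ on most of them is not nearly linear. Looking at the distributions of random projections will therefore not reveal this kind of failure.

## 2. General strategy

Let $p\ge5$. Write $H=H(\beta,t)$ for the hyperplane $\{x:\beta'x=t\}$, with its Lebesgue measure. As in HL, conditioning at a fixed $t$ is defined by integration over $H$:

$$f_\beta(t)=\int_Hf,\qquad D_\beta(t)=\frac1{f_\beta(t)}\Big\|\int_H(x-t\beta)f(x)\,dx\Big\|. \tag{2.1}$$

We set $D_\beta(t)=0$ if $f_\beta(t)$ is $0$ or $\infty$; Remark 3.1 comments on this convention. The plan is to show that the numerator in (2.1) is small and that the denominator is not.

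Condition (1.1) enters through two facts. Put $\rho=\mathbf x_1'\mathbf x_2/p$. Conditioning on $\mathbf x_1$ gives $E(\mathbf x_1'\mathbf x_2)^2=E\|\mathbf x_1\|^2=p$, so

$$pE\rho^2=1,\qquad E|\rho|\le p^{-1/2}. \tag{2.2}$$

Also, the coordinates of $\mathbf x$ are orthonormal in $L^2$ and have mean zero. For any random variable $\xi\in L^2$ and any constant $b$, Bessel's inequality therefore gives

$$\|E(\mathbf x\xi)\|^2\le E(\xi-b)^2. \tag{2.3}$$

**2.1. Projecting fixed vectors.** Let $n$ be $1$ or $2$. Fix linearly independent $x_1,\dots,x_n$ and put $G=(x_i'x_j/p)_{i,j\le n}$. By rotational invariance, $(\beta'x_1,\dots,\beta'x_n)'$ is distributed as $(pG)^{1/2}$ times the vector of the first $n$ coordinates of $\beta$. The latter vector has the classical density

$$\frac{\Gamma(p/2)}{\pi^{n/2}\,\Gamma((p-n)/2)}\,(1-\|y\|^2)_+^{(p-n-2)/2}.$$

Hence the former has density

$$q_n(s;x_1,\dots,x_n)=c_{p,n}(\det G)^{-1/2}\Big(1-\frac{s'G^{-1}s}{p}\Big)_+^{(p-n-2)/2},\qquad s\in R^n,$$

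where $c_{p,n}=(2\pi)^{-n/2}+O(p^{-1})$ by Stirling's formula. This density is continuous in all its arguments. With $\phi_G$ denoting the $N(0,G)$ density, it satisfies

$$q_n\le C(\det G)^{-1/2}, \tag{2.4}$$

$$q_n=\phi_G(s)+O(p^{-1}). \tag{2.5}$$

Here $C$ is an absolute constant, and (2.5) is uniform for bounded $s$ and for $G$ in a compact set of positive definite matrices. Indeed, $(1-v/p)_+^{(p-n-2)/2}=e^{-v/2}+O(p^{-1})$ for bounded $v\ge0$.

**2.2. Averaging over hyperplanes.** The next lemma is a formula of Blaschke–Petkantschin type.

LEMMA 2.1. *For $n=1,2$, every real $t$ and every Borel function $h\ge0$ on $(R^p)^n$,*

$$E\int_{H^n}h=\int_{(R^p)^n}h(x_1,\dots,x_n)\,q_n(t,\dots,t;x_1,\dots,x_n)\,dx_1\cdots dx_n. \tag{2.6}$$

*The same holds for signed $h$ if the two sides are finite for $|h|$.*

PROOF. Linearly dependent $n$-tuples form a null set for both sides. So both sides define locally finite measures on the open set of independent $n$-tuples, and it suffices to consider continuous $h$ with compact support in that set. For $s\in R^n$ put

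$$L(s)=E\int_{H(\beta,s_1)\times\cdots\times H(\beta,s_n)}h,\qquad R(s)=\int h\,q_n(s;\cdot).$$

Both functions are continuous by dominated convergence; for $L$, write the points of $H(\beta,s_i)$ as $s_i\beta+v_i$ with $v_i\perp\beta$. By Fubini's theorem, their integrals over a Borel set $A\subset R^n$ both equal

$$\int h(x_1,\dots,x_n)\,P\{(\beta'x_1,\dots,\beta'x_n)\in A\}\,dx_1\cdots dx_n.$$

Hence $L=R$ everywhere. Take $s=(t,\dots,t)$. □

From now on we abbreviate $q_1=q_1(t;x)$ and $q_2=q_2(t,t;x_1,x_2)$.

## 3. The estimate on a thin shell

Fix $M>0$, and let $|t|\le M$ and $0<\delta\le1/2$. In this section $C$ and the constants in $O(\cdot)$ depend only on $M$. Write $\phi$ for the value of the standard normal density at $t$, and put

$$S=\Big\{x:\Big|\frac{\|x\|^2}{p}-1\Big|\le\delta\Big\},\qquad W=\frac{1(|\cos\theta|>\delta)}{\sin\theta},$$

$$\varepsilon=P\{\mathbf x\notin S\},\qquad \eta=\delta+p^{-1/2}+\varepsilon+pEW.$$

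For $x\in S$, let $\psi(x)$ be the $N(0,\|x\|^2/p)$ density at $t$. For $x\notin S$, let $\psi(x)=0$. By (2.5),

$$\psi=\phi+O(\delta)\quad\text{and}\quad q_1=\phi+O(\delta+p^{-1})\qquad\text{on }S. \tag{3.1}$$

**3.1. Two lemmas.** The first lemma is the only expansion we need. It amounts to the first two terms of Mehler's formula.

LEMMA 3.1. *Let $x_1,x_2\in S$ be linearly independent, with angle $\theta$ and with $\rho=x_1'x_2/p$. Then*

$$q_2=\psi(x_1)\psi(x_2)+t^2\phi^2\rho+O(\delta|\rho|+p^{-1}+W). \tag{3.2}$$

PROOF. Put $a_i=\|x_i\|^2/p$, so that $\det G=a_1a_2\sin^2\theta$. If $|\cos\theta|>\delta$, then $q_2\le CW$ by (2.4). The first two terms on the right of (3.2) are bounded and $W\ge1$, so (3.2) holds.

Otherwise $(a_1,a_2,\rho)$ lies in the compact convex set

$$\{\tfrac12\le a_1,a_2\le\tfrac32,\ \ |\rho|\le\tfrac12\sqrt{a_1a_2}\},$$

and is within $O(\delta)$ of $(1,1,0)$. By (2.5), $q_2=N(a_1,a_2,\rho)+O(p^{-1})$, where

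$$N(a_1,a_2,\rho)=\frac1{2\pi\sqrt{a_1a_2-\rho^2}}\exp\Big\{-\frac{t^2(a_1+a_2-2\rho)}{2(a_1a_2-\rho^2)}\Big\}.$$

We have $N(a_1,a_2,0)=\psi(x_1)\psi(x_2)$. The derivative $\partial N/\partial\rho$ is Lipschitz on the compact set, uniformly for $|t|\le M$, and equals $t^2\phi^2$ at $(1,1,0)$. The mean value theorem in $\rho$ now gives (3.2). □

Consider the contributions of the shell to the denominator and the numerator in (2.1):

$$d=\int_{H\cap S}f,\qquad \mathbf m=\int_{H\cap S}(x-t\beta)f(x)\,dx.$$

LEMMA 3.2. *Under (1.1), $E(d-\phi)^2\le C\eta$ and $E\|\mathbf m\|^2\le C\eta$.*

PROOF. We may assume $EW<\infty$, which makes all the integrals below absolutely convergent. Let $J=1(\mathbf x_1\in S,\ \mathbf x_2\in S)$, and evaluate $q_1$ at $\mathbf x$ and $q_2$ at $(\mathbf x_1,\mathbf x_2)$. By Lemma 2.1, together with (2.2), (3.1) and (3.2),

$$Ed=E[q_11(\mathbf x\in S)]=\phi+O(\eta),\qquad Ed^2=E[q_2J]=\phi^2+O(\eta). \tag{3.3}$$

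This gives the first bound.

For $x_1,x_2\in H$ we have $(x_1-t\beta)'(x_2-t\beta)=x_1'x_2-t^2$. So Lemma 2.1 gives

$$E\|\mathbf m\|^2=E[p\rho\,q_2J]-t^2Ed^2. \tag{3.4}$$

Multiply (3.2) by $p\rho J$ and take expectations. Using independence, the bound $|\rho|J\le3/2$ and then (2.2), we get

$$\begin{aligned}E[p\rho\,q_2J]&=\|E\,\mathbf x\psi(\mathbf x)\|^2+t^2\phi^2\,pE[\rho^2J]+O(\delta\,pE\rho^2+E|\rho|+pEW)\\&\le\|E\,\mathbf x\psi(\mathbf x)\|^2+t^2\phi^2+C\eta.\end{aligned}$$

By (2.3) and (3.1),

$$\|E\,\mathbf x\psi(\mathbf x)\|^2\le E(\psi(\mathbf x)-\phi)^2\le C(\delta^2+\varepsilon).$$

Substitute these bounds and (3.3) into (3.4). The terms $t^2\phi^2$ cancel, and the second bound follows. □

**3.2. Convergence.** It remains to restore the part of the distribution outside the shell.

THEOREM 3.1. *Suppose that $\mathbf x$ has a density and satisfies (1.1)–(1.3). Then for each $M>0$,*

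$$\sup_{|t|\le M}E[D_\beta(t)f_\beta(t)]\to0. \tag{3.5}$$

*Moreover, (1.4) and (1.5) hold, the latter also in mean.*

PROOF. On $H$ we have $\|x-t\beta\|\le\|x\|$, so

$$D_\beta(t)f_\beta(t)\le\|\mathbf m\|+\int_{H\setminus S}\|x\|f(x)\,dx.$$

By (2.4), $\|x\|q_1\le C\sqrt p$ for all $x\ne0$. By Lemma 2.1, the last integral therefore has mean at most $C\sqrt p\,\varepsilon$. Since $f_\beta(t)\ge d$, Lemma 3.2 and Chebyshev's inequality yield

$$E[D_\beta(t)f_\beta(t)]\le C(\sqrt\eta+\sqrt p\,\varepsilon),\qquad P\{f_\beta(t)<\phi/2\}\le C\eta. \tag{3.6}$$

For fixed $\delta$, conditions (1.2) and (1.3) give $\sqrt p\,\varepsilon\to0$ and $\eta\to\delta$. The left-hand sides in (3.6) do not depend on $\delta$, which is arbitrary. Hence both tend to zero, uniformly for $|t|\le M$.

This proves (3.5), and integrating over $t$ gives (1.5) in mean. Finally, for any $\gamma>0$,

$$P\{D_\beta(t)>\gamma\}\le P\{f_\beta(t)<\phi/2\}+\frac{2}{\gamma\phi}\,E[D_\beta(t)f_\beta(t)]\to0,$$

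which is (1.4). □

REMARK 3.1. Fix $t$. By Lemma 2.1, changing $f$ on a null set changes (2.1) only for a null set of $\beta$. Also $E\int_H\|x\|f\le C\sqrt p$, so the numerator converges absolutely for almost every $\beta$. Since $\|x\|\ge|t|$ on $H$, the denominator is almost surely finite when $t\ne0$. Under HL's condition (1.7) it is finite at $t=0$ as well, for large $p$, because $Ef_\beta(0)\le CE(\sqrt p/\|\mathbf x\|)$. Under (1.1)–(1.3) it vanishes with probability tending to zero, by (3.6). The convention after (2.1) thus plays no role in the setting of HL.

## 4. Discussion

This section shows that the passage from (1.8) to (1.3) is forced. Nothing here is used in the proof of Theorem 3.1.

**4.1. Condition (1.8) is not enough.** Let $e_1,\dots,e_p$ be the coordinate vectors, and let $Z$ denote a standard normal variable.

EXAMPLE 4.1. Let $\mathbf u$ be uniform on $\{\pm e_1,\dots,\pm e_p\}$, let $\mathbf z\sim N(0,I)$ be independent of $\mathbf u$, and put

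$$\mathbf x=(\sqrt p\,\mathbf u+\mathbf z)/\sqrt2.$$

This vector has a density and satisfies (1.1). Appendix A verifies (1.6), and also (1.7) and (1.8) for every $0<c\le1/2$. Two copies of $\mathbf x$ share an axis with probability $1/p$, and then $|\cos\theta|$ is close to $1/2$. Thus (1.9) fails. We now show that (1.4) fails too.

Put $\gamma_j=\sqrt p\,\beta'e_j$. Given $\beta$ and $\mathbf u=\pm e_j$, the variable $\beta'\mathbf x$ is $N(\pm\gamma_j/\sqrt2,\,1/2)$. In particular $f_\beta\le\pi^{-1/2}$. Given $\beta$, the part of $\mathbf z$ orthogonal to $\beta$ has mean zero and is independent of $(\mathbf u,\beta'\mathbf x)$. It follows that $\int_H(x-t\beta)f$ is the projection onto $\beta^\perp$ of the vector with coordinates $p^{-1/2}w(\gamma_j)$, where

$$w(\gamma)=(8\pi)^{-1/2}\big\{e^{-(t-\gamma/\sqrt2)^2}-e^{-(t+\gamma/\sqrt2)^2}\big\}.$$

The function $w$ is bounded and Lipschitz. Represent $\beta$ as a normalized standard normal vector and apply the law of large numbers. Then, in probability,

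$$D_\beta(t)^2f_\beta(t)^2=\frac1p\sum_jw(\gamma_j)^2-\Big(\frac1p\sum_j\gamma_jw(\gamma_j)\Big)^2\to Ew(Z)^2-\big(EZw(Z)\big)^2.$$

For $t\ne0$, $w$ is bounded and not identically zero, so $w(Z)$ is not a multiple of $Z$. The limit is then strictly positive. Since $f_\beta$ is bounded, (1.4) fails at every $t\ne0$.

**4.2. Condition (1.9) is necessary.** The example is a case of a general obstruction, proved in Appendix B.

THEOREM 4.1. *Suppose that $\mathbf x$ has a density and satisfies (1.1) and (1.6). If (1.5) holds, then so does (1.9).*

COROLLARY 4.1. *Suppose that $\mathbf x$ has a density and satisfies HL's hypotheses (1.1) and (1.6)–(1.8). Then the conclusions (1.4) and (1.5) both hold if and only if (1.9) holds, that is, if and only if (1.3) holds.*

PROOF. Clearly (1.3) implies (1.9). If $c_0$ is the constant in (1.8), then

$$\frac{1(|\cos\theta|>c)}{\sin\theta}\le\frac{1(\sin\theta\le c_0)}{\sin\theta}+\frac{1(|\cos\theta|>c)}{c_0},$$

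so (1.8) and (1.9) imply (1.3). Now apply Theorems 3.1 and 4.1. □

## 5. Extension

HL outline a version of their theorem for $k$ projections. The argument above gives the following precise form. Fix $k\ge2$, and let $B$ be uniform on the $p\times k$ matrices with orthonormal columns. For $\mathbf t\in R^k$, define $f_B(\mathbf t)$ and $D_B(\mathbf t)$ by (2.1), with $H=\{x:B'x=\mathbf t\}$ and with $B\mathbf t$ in place of $t\beta$. Write $a=\|\mathbf x\|^2/p$.

THEOREM 5.1. *Suppose that $\mathbf x$ has a density and satisfies (1.1), (1.2), and (1.3) with $\sin^k\theta$ in place of $\sin\theta$. Then*

$$E\int_{\|\mathbf t\|\le M}D_B(\mathbf t)f_B(\mathbf t)\,d\mathbf t\to0\quad\text{for each }M>0,$$

*and $D_B(\mathbf t)\to0$ in probability for each $\mathbf t\ne0$. The last conclusion also holds at $\mathbf t=0$ if, in addition,*

$$E[a^{(1-k)/2}1(a<1/2)]=o(p^{-1/2}).$$

PROOF. Let $p\ge2k+4$ and $n\le2$, and allow constants to depend on $k$. The upper left $k\times n$ block $Y$ of a uniform $p\times p$ orthogonal matrix has density

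$$\pi^{-kn/2}\prod_{j=0}^{n-1}\frac{\Gamma((p-j)/2)}{\Gamma((p-k-j)/2)}\;\det(I_n-Y'Y)^{(p-k-n-1)/2}$$

where $I_n-Y'Y$ is positive definite, and zero elsewhere [Eaton (1989), Proposition 7.3; see also Jiang (2006), Lemma 2.5]. The matrix $(B'x_1,\dots,B'x_n)$ is distributed as $Y(pG)^{1/2}$. Its density is therefore continuous, and Lemma 2.1 holds with the same proof. At $(\mathbf t,\dots,\mathbf t)$ the density equals

$$q_n=\{(2\pi)^{-kn/2}+O(p^{-1})\}(\det G)^{-k/2}\Big(1-\frac{\|\mathbf t\|^2\,\mathbf 1'G^{-1}\mathbf 1}{p}\Big)_+^{(p-k-n-1)/2},$$

where $\mathbf 1$ is the vector of $n$ ones.

Put $W=1(|\cos\theta|>\delta)/\sin^k\theta$, and let $\phi$ and $\psi$ be the $k$-variate normal densities at $\mathbf t$ corresponding to those of Section 3. The normal approximation to $q_2$ is now the product of $k$ functions $N$, one for each coordinate of $\mathbf t$. It equals $\psi(x_1)\psi(x_2)$ at $\rho=0$, and its derivative in $\rho$ at $(1,1,0)$ is $\|\mathbf t\|^2\phi^2$. Hence Lemmas 3.1 and 3.2 and their proofs hold with $\|\mathbf t\|^2$ in place of $t^2$.

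Only the bound outside the shell changes. Since $p\ge2k+4$,

$$\|\mathbf x\|q_1\le C\sqrt p\,a^{(1-k)/2}e^{-\|\mathbf t\|^2/(4a)}\le C\sqrt p\,\|\mathbf t\|^{1-k}.$$

So (3.6) holds with $\sqrt p\,\varepsilon$ replaced by $\sqrt p\,\varepsilon\|\mathbf t\|^{1-k}$, and $\|\mathbf t\|^{1-k}$ is integrable over balls in $R^k$. At $\mathbf t=0$, the first of the two inequalities shows that (3.6) holds with $\varepsilon$ replaced by $\varepsilon+E[a^{(1-k)/2}1(a<1/2)]$. The proof now ends as for Theorem 3.1. □

## APPENDIX A

**Conditions (1.6)–(1.8) for Example 4.1.** With $a=\|\mathbf x\|^2/p$,

$$a-1=\frac{\mathbf u'\mathbf z}{\sqrt p}+\frac12\Big(\frac{\|\mathbf z\|^2}p-1\Big),\qquad \rho-\frac{\mathbf u_1'\mathbf u_2}2=\frac{\mathbf u_1'\mathbf z_2+\mathbf u_2'\mathbf z_1}{2\sqrt p}+\frac{\mathbf z_1'\mathbf z_2}{2p}.$$

By Chernoff's bound, each of these exceeds a fixed positive number in absolute value with probability exponentially small in $p$. This gives (1.6). Since $|\mathbf u_1'\mathbf u_2|\le1$, it also shows that the events $\{a\le1-c\}$ and $\{\sin\theta\le c\}$ have exponentially small probability when $0<c\le1/2$. By the Cauchy–Schwarz inequality, (1.7) and (1.8) will follow if $Ea^{-2}$ and $E\sin^{-2}\theta$ are bounded.

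Let $r$ be the distance from $\mathbf x$ to a fixed line through the origin. Given $\mathbf u$, the variable $2r^2$ is noncentral $\chi^2_{p-1}$, and so is stochastically larger than a central one. Thus $Er^{-4}=O(p^{-2})$, uniformly in the line. Since $\|\mathbf x\|\ge r$, we get $Ea^{-2}=O(1)$.

Next condition on $\mathbf x_1$, and let $r$ be the distance from $\mathbf x_2$ to the line through $\mathbf x_1$. Then $\sin\theta=r/\|\mathbf x_2\|$, so

$$E\sin^{-2}\theta\le\big(E\|\mathbf x\|^4\,Er^{-4}\big)^{1/2}=O(1).\qquad\square$$

## APPENDIX B

**Proof of Theorem 4.1.** We use the following result of Diaconis and Freedman (1984), in the form given by Dümbgen and Del Conte-Zerial (2013, Corollary 2.2 of the arXiv version). If $\|\mathbf x\|^2/p\to1$ and $\rho\to0$ in probability, then the law of $\beta'\mathbf x$ given $\beta$ tends to $N(0,1)$, weakly in probability. Its hypotheses hold by (1.6) and (2.2). The last step below adapts an argument with $\cosh$ from the same paper of Dümbgen and Del Conte-Zerial.

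For $b\in R^p$ put $U(b)=E[\mathbf x\sin(b'\mathbf x)]$. By (2.3),

$$\|U(b)\|\le1,\qquad\|U(b)-U(\tilde b)\|\le\|b-\tilde b\|.$$

Write $U(\beta)=\lambda\beta+V$, where

$$\lambda=E[\beta'\mathbf x\sin(\beta'\mathbf x)\mid\beta],\qquad V=E[(\mathbf x-\beta\beta'\mathbf x)\sin(\beta'\mathbf x)\mid\beta].$$

Split the expectation defining $V$ at $|\beta'\mathbf x|=M$. Applying (2.3) and Chebyshev's inequality to the outer part gives

$$\|V\|\le\int_{-M}^MD_\beta(t)f_\beta(t)\,dt+\frac1M.$$

Hence $V\to0$ in probability, by (1.5). The result quoted above gives $\lambda\to EZ\sin Z=e^{-1/2}$ in probability; the tails are controlled by $E[(\beta'\mathbf x)^2\mid\beta]=1$.

Now realize $\beta$ as $\mathbf g/\|\mathbf g\|$, with $\mathbf g\sim N(0,I/p)$. Then $\|\mathbf g-\beta\|\to0$ in probability. Since $U$ is bounded and Lipschitz,

$$E\|U(\mathbf g)\|^2\to e^{-1}. \tag{B.1}$$

Put $a_i=\|\mathbf x_i\|^2/p$ and $\omega=e^{-(a_1+a_2)/2}$. The normal characteristic function gives

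$$E[\sin(\mathbf g'\mathbf x_1)\sin(\mathbf g'\mathbf x_2)\mid\mathbf x_1,\mathbf x_2]=\omega\sinh\rho.$$

Therefore

$$E\|U(\mathbf g)\|^2=pE[\omega\rho\sinh\rho]\ge pE[\omega\rho^2]+\frac p6E[\omega\rho^4]. \tag{B.2}$$

With $a=\|\mathbf x\|^2/p$ and $A=E[\mathbf x\mathbf x'e^{-a/2}]$, the first term on the right is

$$p^{-1}\operatorname{trace}A^2\ge(p^{-1}\operatorname{trace}A)^2=\big(E\,ae^{-a/2}\big)^2\to e^{-1}.$$

Comparing (B.1) with (B.2), we get $pE[\omega\rho^4]\to0$.

If $a_1,a_2\in[1/2,3/2]$ and $|\cos\theta|>c$, then $\omega\rho^4\ge e^{-3/2}(c/2)^4$. So this event has probability $o(p^{-1})$. By (1.6), so does the event that $a_1$ or $a_2$ lies outside $[1/2,3/2]$. This proves (1.9). □
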